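\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[numbers,sort]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\rad}{\mathfrak{r}}
\newcommand{\new}{\mathrm{new}}
\DeclareMathOperator*{\avg}{avg}

\title{Batch Surrogate Indices: Long-Term Effects from Many Weak Experiments without Additive Confounding or Full Mediation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
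Nonparametric jackknife instrumental variable estimation (npJIVE) predicts the long-term effect of a new treatment from many small historical experiments. It needs a function of a unit's short-term surrogates that has the same mean as the long-term outcome under every treatment. When effects vary with the confounder, such a function need not exist. We remove this requirement for treatments that change the distribution of unobserved offers from which units select their surrogates. The outcome may be any bounded function of a unit's latent type and of all the offers it sees. Under a relevance condition, we construct a stable index of \emph{batches} of $d$ units whose bias is exponentially small in $d$, uniformly over treatments and over the dimension of the surrogates. The condition is necessary, and it holds for random utility maximizers whenever a positive fraction of them take their first offer. Applied to batches, the jackknife learns long-term effects at a rate set by the Rademacher complexity of a single unit's response functions, however heterogeneous the population is. We also give finite-sample confidence intervals for novel treatments. With $K$ experiments, order $\log K$ units per experiment suffice, and this many are necessary for any polynomial rate.
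\end{abstract}

\section{Introduction}

Suppose $K$ randomized treatment arms, indexed by $A$, each contain $n$ units, for whom we record short-term surrogates $S$ and a long-term outcome $Y$. The nonparametric instrumental variable (NPIV) approach to long-term causal inference looks for a function $h$ with
\begin{equation}\label{eq:npiv}
\E[Y\mid A=a]=\E[h(S)\mid A=a]\quad\text{for every treatment }a.
\end{equation}
Averaging $h(S)$ in a new experiment then predicts its long-term outcome, even if $S$ and $Y$ are confounded. Bibaut, Kallus and Lal \cite{bkl} showed how to learn $h$ when $K$ is large and $n$ is small. Their estimator, npJIVE, extends the linear jackknife of \cite{aik} by multiplying residuals from two halves of each arm. Van der Laan, Kallus and Bibaut \cite{vkb} developed its efficiency theory.

Both papers justify \eqref{eq:npiv} by letting $S$ and the confounder enter the outcome equation additively. This is a strong restriction, particularly for binary outcomes such as retention. Effects that bypass $S$, a concern raised in \cite{bkl}, can also break \eqref{eq:npiv}. Shen et al.\ \cite{shen} give valid inference when the equation has no solution, but their target is then a least-squares quantity that need not equal the causal effect.

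In this paper we ask whether many weak experiments can still deliver the causal effect itself. We consider treatments that change what units are offered, while units choose among their offers in an unknown and heterogeneous way. The mean outcome is then a nonlinear functional of the \emph{distribution} of $S$. A small arm says little about that distribution, and plugging in its empirical version generally leaves a bias of order $1/n$ that further experiments do not remove. We show that \eqref{eq:npiv} is restored, up to an exponentially small error, once $h$ is allowed to depend on several units at a time.

The paper is organized around four results.
\begin{enumerate}
\item In Section \ref{sec:model}, we characterize the selection mechanisms for which every bounded outcome has a stable batch index, and we construct one with bias $Ce^{-cd}$ (Theorem \ref{thm:index}). No smoothness in $S$ is needed.
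\item In Section \ref{sec:est}, we learn the index by a batch version of npJIVE (Theorem \ref{thm:rate}). Its squared error is bounded, up to logarithms, by a Rademacher complexity that does not increase when types are mixed. Thus every unit may have its own structural function.
\item In Section \ref{sec:ci}, we give a confidence interval that is valid without any condition linking the novel treatment to the historical ones. It shrinks if past experiments include diluted versions of the novel treatment (Theorem \ref{thm:ci}).
\item In Section \ref{sec:lower}, we show that an error of $e^{-Cn}$ remains even with infinitely many experiments (Theorem \ref{thm:lower}).
\end{enumerate}
We know of no earlier guarantee for many weak experiments that allows both nonseparable outcomes and surrogates of unrestricted dimension.

\section{Confounded Surrogates with Heterogeneous Effects}\label{sec:model}

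\subsection{Background: Single-Unit Indices and Share Inversion}

The surrogate index of \cite{acik} is the regression of $Y$ on $S$, and it requires the two to be unconfounded. Proxy methods relax this with additional variables \cite{hc}, and npJIVE relaxes it with historical experiments. All of these average a function of one unit's data.

A small example shows why a function of $S$ may not suffice. Offers are binary and equal $0$ with probability $x$, which the treatment sets. Half of the units take their first offer and have $Y=1-S$. The other half take the larger of two offers and have $Y=S-1$. Then
\[
\Pr(S=0)=(x+x^2)/2,\qquad \E Y=(x-x^2)/2 .
\]
The law of $S$ determines $\E Y$. Yet $\E Y$ is $0$ at $x\in\{0,1\}$ and $1/8$ at $x=1/2$, so every $h$ misses by at least $1/16$ at one of these three treatments.

That choice shares can determine mean outcomes is the index sufficiency of selection models \cite{hv,ls}. Recovering latent utilities or offers from choices is also an established idea \cite{berry,bgh,wx}. Our concern is with arms too small to estimate those shares. Earlier guarantees for estimated shares \cite{frey} and for regression on sampled distributions \cite{szabo} let the group size grow polynomially with the number of groups.

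\subsection{Causal Model}

Surrogates take values in a standard Borel space $\cS$, such as $\mathbb R^p$, whose probability measures we denote by $\cP$. We write $\nu f=\int f\,d\nu$ and $\|\zeta\|=|\zeta|(\cS)$. Fix $\kappa\in(0,1)$. The positive constants $c,C,c_0,c_1,C_0$ depend on $\kappa$ alone, and $c,C$ may change from line to line.

\paragraph{Potential outcomes.}
A unit has a latent type $W$, of any dimension, which contains its confounders and private randomness. Under an \emph{offer law} $\nu\in\cP$, it receives offers $Z_1,Z_2,\ldots$ that are i.i.d.\ from $\nu$ and independent of $W$. It looks at the first $\tau$ offers, selects $S=Z_I$ for some $I\le\tau$, and has an outcome $Y\in[-1,1]$. Only $S$ and $Y$ are ever observed.

\begin{definition}[Response rule]
A \emph{rule} consists of the law of $W$ and measurable functions $\tau,I,Y$ of $(W,Z_1,Z_2,\ldots)$, none depending on $\nu$, such that
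\begin{enumerate}
\item[(a)] the event $\{\tau=j\}$, and the values of $I$ and $Y$ on it, are determined by $(W,Z_1,\ldots,Z_j)$;
\item[(b)] for every fixed sequence of offers, $\Pr(\tau\ge j)\le\kappa^{-1}(1-\kappa)^{j-1}$.
\end{enumerate}
We write $G(\nu)$ for the law of $S$ and $\Theta(\nu)$ for the mean of $Y$. The rule is \emph{relevant} if
\begin{equation}\label{eq:rel}
\|G(\nu)-G(\nu')\|\ge\kappa\|\nu-\nu'\|\quad\text{for all }\nu,\nu'\in\cP.
\end{equation}
\end{definition}

The type may interact with $S$ arbitrarily in the outcome. Rejected offers are unobserved mediators that may affect $Y$ directly. Let $P_a$ be the law of the potential surrogate $S(a)$, and let $\theta_a=\E[Y(a)]$.

\begin{assumption}[Structural relationship]\label{as:main}
There is a relevant rule $m^\star$, with maps $G^\star$ and $\Theta^\star$, such that every treatment $a$, historical or novel, has an offer law $\nu_a$ with $P_a=G^\star(\nu_a)$ and $\theta_a=\Theta^\star(\nu_a)$.
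\end{assumption}

The rule and the offer laws are unknown, and the joint law of $(S(a),Y(a))$ is otherwise unrestricted. The substantive restriction is that one offer law describes a whole arm. Relevance follows from utility maximization.

\begin{lemma}[Random utility implies relevance]\label{lem:rum}
Suppose $I$ is the smallest maximizer over $i\ge1$ of $u_i(W,Z_i)$, for arbitrary functions $u_i$ with values in $[-\infty,\infty)$. Suppose a set of types of probability at least $\kappa$ has $I=1$ whatever the offers. Then the rule is relevant.
\end{lemma}

\paragraph{Examples.}
\begin{enumerate}
\item \emph{Additive confounding.} Take $\tau=1$ and $Y=h^\star(Z_1)$. Then $G$ is the identity, and Assumption \ref{as:main} is exactly the structural assumption \eqref{eq:npiv} of \cite{bkl}, with $|h^\star|\le1$.
\item \emph{Search and mixed logit.} A unit accepts each successive offer $z$ with probability $k_W(z)\in[\kappa,1]$, and its expected outcome is $h_W(S)$. Its surrogate has law proportional to $k_W\nu_a$. This describes a training program that changes job offers when only accepted jobs are recorded. It is also the mixed logit model with utilities $\log k_W(s)+\phi_a(s)$, where $\nu_a\propto e^{\phi_a}$. Lemma \ref{lem:rum} applies with $u_i=i^{-1}\mathbf 1\{V_i\le k_W(Z_i)\}$, for independent uniforms $V_i$ included in the type.
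\item \emph{Consideration sets.} A unit looks at $\tau(W)\le1/\kappa$ offers and takes its favorite under arbitrary preferences, with $\Pr(\tau=1)\ge\kappa$.
\item \emph{Spillovers.} Take $I=1$ and let $Z_2,\ldots,Z_\tau$ be the surrogates of unsampled peers in the same arm. The outcome may depend on all of them.
\end{enumerate}

\paragraph{Coefficients of a rule.}
Insert $s$ at position $i$ in the list $(z_2,\ldots,z_j)$, and compute $\Pr(\tau=j,I=i)$ and $\E[Y\mathbf 1\{\tau=j,I=i\}]$ at these offers. Sum over $i\le j$ and average over the orderings of $z_2,\ldots,z_j$. Call the results $g_j(s,z_2,\ldots,z_j)$ and $y_j(s,z_2,\ldots,z_j)$. Then $|y_j|\le g_j\le j\kappa^{-1}(1-\kappa)^{j-1}$, and
\begin{equation}\label{eq:series}
G(\nu)(ds)=b(\nu,s)\,\nu(ds),\qquad b(\nu,s)=\sum_{j\ge1}\nu^{\otimes(j-1)}g_j(s,\cdot),\qquad \Theta(\nu)=\sum_{j\ge1}\nu^{\otimes j}y_j .
\end{equation}

\subsection{Data}

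\paragraph{Historical data set.}
There are $K\ge2$ independent arms. By randomization, arm $a$ consists of $n\ge2$ i.i.d.\ draws from the law of $(S(a),Y(a))$, and we assume $|Y(a)|\le1$. These laws may be fixed or random. Put $N=nK$.

\paragraph{Novel data set.}
Independently, we observe $n'$ i.i.d.\ draws from $P_\new$. The target is $\theta_\new$. We call the treatments \emph{i.i.d.}\ if the laws of all $K+1$ arms are drawn independently from one distribution.

\subsection{Surrogacy and identification}

For a relevant rule and a finitely supported $P$, exactly one $\nu$ solves $G(\nu)=P$, and $F(P):=\Theta(\nu)$ is smooth in the weights of $P$ (Lemma \ref{lem:inv}). For a batch $s_1,\ldots,s_d$ with empirical measure $\widehat P$, define
\begin{equation}\label{eq:H}
H_d(s_1,\ldots,s_d)=\sum_{j=0}^{q-1}\frac1{j!}\avg_{i_1,\ldots,i_j\text{ distinct}}D^jF(\widehat P)\big[\delta_{s_{i_1}}-\widehat P,\ldots,\delta_{s_{i_j}}-\widehat P\big].
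\end{equation}
Here $q=\max(1,\lfloor c_0d\rfloor)$, with $c_0$ given in Appendix \ref{app:index}. In Example 1, $H_d$ is the batch mean of $h^\star$.

\begin{theorem}[Batch surrogate indices]\label{thm:index}
For every relevant rule, $F$ extends to a map $\cP\to[-1,1]$ with $F(G(\nu))=\Theta(\nu)$ for all $\nu\in\cP$. For every $d\ge1$:
\begin{enumerate}
\item[(i)] (Validity) $\sup_{P\in\cP}|P^{\otimes d}H_d-F(P)|\le Ce^{-c_1d}$.
\item[(ii)] (Stability) $|H_d|\le1+C/d$, and changing one argument changes $H_d$ by at most $C/d$.
\end{enumerate}
Conversely, fix the law of $W$ and the functions $\tau,I$, and let $\Lambda>0$. Suppose each outcome $Y=f(Z_1)$ with $|f|\le1$ has indices of batch size $d=1,2,\ldots$ whose bias tends to zero at every $\nu$, and which change by at most $\Lambda/d$ in each argument. Then \eqref{eq:rel} holds with constant $2/\Lambda$.
\end{theorem}

Under Assumption \ref{as:main}, a single bounded function therefore satisfies
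\[
\big|\E[Y\mid A=a]-\E[H_d(S_1,\ldots,S_d)\mid A=a]\big|\le Ce^{-c_1d}
\]
for all treatments at once, whether weak or strong, historical or novel. By (ii), its variance is $O(1/d)$, like that of a sample mean.

\begin{remark}
Formula \eqref{eq:H} is the degenerate expansion of Zhou, Li and Zhang \cite{zlz}, applied to $F$. Their bounds, and the related ones in \cite{kl,ck}, control the remainder through a norm of the sampling error. Here $F$ is smooth only in total variation, in which $\widehat P$ stays at distance $2$ from a continuous $P$. We instead use cancellation in the expected remainder. Dimension-free bias expansions of fixed order appear in \cite{cst}. For a single Bernoulli parameter, bounded and exponentially accurate estimators of analytic functions follow from \cite{np}.
\end{remark}

\section{The Batch npJIVE Estimator}\label{sec:est}

Let $\cM$ be a class of relevant rules, and fix $1\le d\le n/2$. For $m\in\cM$, write $F_m$ and $H_m$ for its functional and its index of batch size $d$. From each arm take two disjoint batches $v=0,1$ of $d$ units, with surrogates $\mathbf S_{av}$ and mean outcome $\bar Y_{av}$. Following the split-sample risk of \cite{bkl}, set
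\[
\widehat R(m)=\frac1K\sum_{a=1}^K\big(\bar Y_{a0}-H_m(\mathbf S_{a0})\big)\big(\bar Y_{a1}-H_m(\mathbf S_{a1})\big).
\]
Let $\widehat m$ minimize $\widehat R$ over $\cM$ to within $1/K$. Cut the novel sample into $K'=\lfloor n'/d\rfloor\ge2$ batches, and let $\widehat\theta(m)$ be the average of $H_m$ over them. Our prediction is $\widehat\theta(\widehat m)$. For the rules of Example 1 and $d=n/2$, this is unpenalized npJIVE. As usual, we take suprema and approximate minimizers to be measurable.

\subsection{Analysis of batch npJIVE}

We measure error by the analog of the squared weak norm,
\[
\cL(m)=\frac1K\sum_{a=1}^K\E\big(F_m(P_a)-\theta_a\big)^2 .
\]
For a function class $\mathcal F$ and independent Rademacher signs $\epsilon_a$, let
\[
\rad_K(\mathcal F)=\sup_{x_1,\ldots,x_K}\E\sup_{f\in\mathcal F}\Big|\frac1K\sum_{a=1}^K\epsilon_af(x_a)\Big|.
\]
Let $\cH_j$ collect the coefficients $g_j$ and $y_j$ of all rules in $\cM$, and put
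\[
\Rad_K=K^{-1/2}+\sum_{j\ge1}(1+\kappa)^j\,\rad_K(\cH_j),\qquad \rho_K=d\,\Rad_K\log^2K+e^{-c_1d}.
\]
Mixing rules averages their coefficients. Adding mixtures to $\cM$ therefore leaves $\Rad_K$ unchanged, although $F_m$ depends nonlinearly on the mixing distribution.

\begin{theorem}[Learning rate]\label{thm:rate}
Whether or not Assumption \ref{as:main} holds,
\[
\E\,\cL(\widehat m)\le\inf_{m\in\cM}\cL(m)+C\rho_K .
\]
If the treatments are i.i.d., then also
\[
\E\big(\widehat\theta(\widehat m)-\theta_\new\big)^2\le C\Big(\inf_{m\in\cM}\cL(m)+\rho_K+\frac1{n'}\Big).
\]
The infimum is zero under Assumption \ref{as:main} with $m^\star\in\cM$. The choice $d=\min(\lfloor n/2\rfloor,\lceil c_1^{-1}\log K\rceil)$ gives $\rho_K\le C(\Rad_K\log^3K+e^{-cn})$.
\end{theorem}

\begin{corollary}[Unrestricted heterogeneity]\label{cor:het}
Choose $d$ as above, and let Assumption \ref{as:main} hold with $m^\star\in\cM$.
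\begin{enumerate}
\item[(a)] Let $\cH$ be any class of functions $\cS\to[-1,1]$. Let $\cM$ consist of all rules in Example 2 with $k_W,h_W\in\cH$, under any distribution of types. Then
\[
\E\,\cL(\widehat m)\le C\big\{(\rad_K(\cH)+K^{-1/2})\log^3K+e^{-cn}\big\}.
\]
\item[(b)] If $\cS$ is finite and $\cM$ consists of all relevant rules, then $\E\,\cL(\widehat m)\le C'(K^{-1/2}\log^3K+e^{-cn})$, where $C'$ depends on $\kappa$ and $|\cS|$.
\end{enumerate}
\end{corollary}

For VC-subgraph classes and balls in bounded-kernel Hilbert spaces, $\rad_K(\cH)=O(K^{-1/2})$.

\begin{remark}
If the arm laws are fixed, we may cut each arm into sub-arms of size $2d$, which replaces $K$ by order $N/d$. For the classes just mentioned and $n\ge C\log N$, the bound becomes $N^{-1/2}$ up to logarithms. When $n$ is polylogarithmic, this is the order of the bound of \cite[Theorem 1]{bkl} for a parametric additive model. For larger $n$ their bound is smaller.
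\end{remark}

\begin{remark}
The estimator needs a lower bound on $\kappa$. We have not optimized the dependence of the constants on $\kappa$, and we make no claim that the minimization is computationally efficient.
\end{remark}

\section{Inference on a Novel Treatment}\label{sec:ci}

Now let the novel treatment be fixed and arbitrary. For $\alpha\in(0,1)$ and $\ell=\log(4/\alpha)$, retain the rules
\[
\widehat\cM=\big\{m\in\cM:\widehat R(m)\le C_0\big(\sqrt{\ell/K}+e^{-c_1d}\big)\big\}.
\]
Let $\mathrm{CI}$ be the smallest interval containing the points $\widehat\theta(m)\pm C_0(\sqrt{\ell/n'}+e^{-c_1d})$ for all $m\in\widehat\cM$. An empty $\widehat\cM$ rejects the model.

To describe the length of the interval, fix any baseline offer law $\nu^{(0)}$. Let $\nu^{(t)}=(1-t)\nu^{(0)}+t\nu_\new$ be the novel treatment diluted to strength $t$. For $t_0\in(0,1)$ and $\varepsilon>0$, put
\[
\pi(\varepsilon)=\inf_{0\le t\le t_0}\frac1K\sum_{a=1}^K\Pr\big(\|\nu_a-\nu^{(t)}\|\le\varepsilon\big).
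\]

\begin{theorem}[Coverage and extrapolation]\label{thm:ci}
There is a $C_0$ such that, under Assumption \ref{as:main} with $m^\star\in\cM$,
\[
\Pr(\theta_\new\in\mathrm{CI})\ge1-\alpha.
\]
Moreover, there are $\omega=\omega(\kappa,t_0)\in(0,1]$ and $C'=C'(\kappa,\alpha)$ such that, whenever $\pi(\varepsilon)>0$,
\[
\E\,\mathrm{length}(\mathrm{CI})\le C'\Big\{\Big(\varepsilon+\sqrt{\rho_K/\pi(\varepsilon)}\Big)^{\omega}+\rho_{K'}\Big\}.
\]
\end{theorem}

The strength $t_0$ may be any positive constant. For instance, suppose offer laws are mixtures of finitely many base laws, and the historical mixture weights have a density bounded below on some small open set. Then $\pi(\varepsilon)$ is bounded below by a multiple of a power of $\varepsilon$, for a suitable baseline and $t_0$. The interval shrinks polynomially in $\rho_K$ and $\rho_{K'}$ for \emph{every} mixture, including those far from all past experiments. Unlike the result of \cite{bkl} for strongly identified additive models, this is not a root-$N$ guarantee.

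\section{Lower Bounds on the Experiment Size}\label{sec:lower}

In the additive model, a bounded arm size suffices for consistency. This fails under heterogeneous effects, even when $S$ is binary, selection is monotone, and $S$ mediates the whole effect.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $S$ and $Y$ be binary, and let $e_n=\kappa\{(1-\kappa)/3\}^{2n+3}$.
\begin{enumerate}
\item[(i)] There are two relevant rules, with $Y$ a function of $(S,W)$, and a distribution of i.i.d.\ treatments with the following properties. The data have the same law under both rules for all $K$ and $n'$. Every treatment has $|\theta_a|=e_n$, with opposite signs under the two rules. Under either rule, every function of $n$ surrogates has bias at least $e_n$ for some treatment.
\item[(ii)] Over models with i.i.d.\ treatments satisfying Assumption \ref{as:main}, every estimator has worst-case risk
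\[
\sup\E(\widehat\theta-\theta_\new)^2\ge\max\Big\{e_n^2,\frac1{8n\sqrt K}\Big\},
\]
even if it is given $P_\new$.
\end{enumerate}
\end{theorem}

Thus the exponential order in Theorem \ref{thm:index} cannot be improved. For binary surrogates and $n'\ge\sqrt K$, the minimax risk lies between
\[
c\Big(\frac1{n\sqrt K}+e^{-Cn}\Big)\qquad\text{and}\qquad C\Big(\frac{\log^3K}{\sqrt K}+e^{-cn}\Big).
\]
It decays polynomially in $K$ if and only if $n$ is at least of order $\log K$. When $n$ is a large enough multiple of $\log K$, batch npJIVE is minimax up to logarithms.

\appendix

\section{Proof of Lemma \ref{lem:rum}}

Let $\delta=\|\nu-\nu'\|/2$. Choose a set $B$ such that $\nu'-\nu$ is nonnegative on $B$ and nonpositive off it. Couple the two offer sequences independently over $i$: with probability $1-\delta$ we have $Z_i=Z_i'$, and otherwise $Z_i\notin B$ and $Z_i'\in B$. Use the same type for both sequences.

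Suppose $S\in B$ and $S'\notin B$. Then the sequences agree at both positions $I$ and $I'$. Hence
\[
u_I(W,Z_I)\ge u_{I'}(W,Z_{I'})\ge u_I(W,Z_I),
\]
so both positions are maximizers for both sequences. This forces $I=I'$ and $S=S'$, a contradiction. Thus $S\in B$ implies $S'\in B$.

With probability at least $\kappa\delta$, the type takes its first offer and $Z_1\ne Z_1'$. On this event $S\notin B$ and $S'\in B$. Therefore $G(\nu')(B)-G(\nu)(B)\ge\kappa\delta$, which gives \eqref{eq:rel}. \qed

\section{Proof of Theorem \ref{thm:index}}\label{app:index}

We first work on a finite set $X\subset\cS$, with constants that do not depend on $X$.

\subsection{Dimension-free inversion}

Let $E_1$ and $E_0$ be the complex measures on $X$ with total mass $1$ and $0$. Let $\cP(X)$ be the probability simplex, and let
\[
\cV_X=\{\nu\in E_1:\|\nu\|\le1+\kappa/2\}.
\]
Since $(1+\kappa)(1-\kappa)<1$, the series \eqref{eq:series} define holomorphic maps $b(\cdot,s)$, $G$ and $\Theta$ that are bounded by $C$ on $\{\|\nu\|<1+\kappa\}$. By Cauchy's estimates, their first and second derivatives have operator norm at most $C$ on the convex set $\cV_X$. By the identity theorem, $G(\cV_X)\subset E_1$. For two rules, define
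\[
\Delta_X=\sup_{\nu\in\cV_X}\Big\{|\Theta(\nu)-\Theta'(\nu)|+\max_{s\in X}|b(\nu,s)-b'(\nu,s)|\Big\}.
\]

\begin{lemma}\label{lem:inv}
There is an $r\in(0,1)$, depending only on $\kappa$, with the following properties. For every relevant rule, $G$ is a bijection of $\cP(X)$. For each $P\in\cP(X)$, there is a holomorphic function $F^P$ on $B_P=\{Q\in E_1:\|Q-P\|<r\}$ that is bounded by $C$ and equals $F=\Theta\circ G^{-1}$ on $B_P\cap\cP(X)$. For two relevant rules, $\sup_{B_P}|F^P-(F')^P|\le C\Delta_X$.
\end{lemma}

\begin{proof}
Relevance gives injectivity. Since $G(\nu)\ll\nu$, the map $G$ sends each face of the simplex into itself. The linear homotopy to the identity therefore keeps the boundary in the boundary. Hence $G$ has degree one and is onto.

Let $\nu_0=G^{-1}(P)$ and $J=DG(\nu_0):E_0\to E_0$. Relevance gives $\|DG(\nu)\zeta\|\ge\kappa\|\zeta\|$ for real $\zeta\in E_0$ at interior points $\nu$, and by continuity on the whole simplex. Separating real and imaginary parts shows that $J$ is invertible with $\|J^{-1}\|\le2/\kappa$.

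Choose $\eta\le\kappa/2$, depending only on $\kappa$, so that $\|DG(\nu)-J\|\le\kappa/4$ when $\|\nu-\nu_0\|\le\eta$. On that ball,
\begin{equation}\label{eq:bilip}
\|G(\nu)-G(\nu')\|\ge\tfrac\kappa4\|\nu-\nu'\|.
\end{equation}
Put $r=\kappa\eta/8$. For $Q\in B_P$, the map $\nu\mapsto\nu-J^{-1}(G(\nu)-Q)$ is a $\frac12$-contraction there, and it moves $\nu_0$ by at most $\eta/4$. It thus has a unique fixed point $\psi(Q)$ within distance $\eta/2$ of $\nu_0$. As a uniform limit of holomorphic iterates, $\psi$ is holomorphic. If $Q$ is a probability measure, relevance gives $\|G^{-1}(Q)-\nu_0\|\le\eta/8$, so $\psi(Q)=G^{-1}(Q)$. Set $F^P=\Theta\circ\psi$.

For two rules, $\|G-G'\|\le2\Delta_X$ on $\cV_X$. By boundedness we may assume $\Delta_X\le\kappa\eta/4$. With $\nu_0'=(G')^{-1}(P)$,
\[
\kappa\|\nu_0-\nu_0'\|\le\|G(\nu_0)-G(\nu_0')\|=\|G'(\nu_0')-G(\nu_0')\|\le2\Delta_X .
\]
So $\psi(Q)$ and $\psi'(Q)$ both lie within $\eta$ of $\nu_0$. By \eqref{eq:bilip},
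\[
\tfrac\kappa4\|\psi(Q)-\psi'(Q)\|\le\|G'(\psi'(Q))-G(\psi'(Q))\|\le2\Delta_X .
\]
The last claim follows because $\Theta$ is Lipschitz on $\cV_X$.
\end{proof}

Let $f$ be holomorphic on $B_P$, and let $\zeta_1,\ldots,\zeta_j\in E_0$ have norm at most $2$. Cauchy's estimate for $w\mapsto f(P+\sum_iw_i\zeta_i)$ on the polydisc $|w_i|\le r/(4j)$ gives
\begin{equation}\label{eq:cauchy}
|D^jf(P)[\zeta_1,\ldots,\zeta_j]|\le(Lj)^j\sup_{B_P}|f|,\qquad L=4/r.
\end{equation}
We set $x=1/(100L)$ and $c_0=x^2$.

\subsection{Stability}

Let $X$ be the support of the batch, and let $z_i=\delta_{s_i}-\widehat P$. Since $\sum_iz_i=0$, the term $j=1$ of \eqref{eq:H} vanishes. In the symmetric algebra over $E_0$, we have the identity of formal power series
\[
\prod_{i=1}^d(1+tz_i)=\exp\Big(\sum_{l\ge2}\frac{(-1)^{l-1}t^l}{l}\sum_{i=1}^dz_i^l\Big).
\]
Hence $\sum_{i_1<\cdots<i_j}z_{i_1}\cdots z_{i_j}$ is a linear combination of degree-$j$ monomials in the $z_i$ whose absolute coefficients sum to at most
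\[
t^{-j}\exp\Big(d\sum_{l\ge2}t^l/l\Big)\le t^{-j}e^{dt^2},\qquad 0<t\le\tfrac12 .
\]
For $2\le j<q$, take $t=\sqrt{j/d}\le x$. Use \eqref{eq:cauchy}, $\binom dj\ge(d/j)^j$ and $j^j/j!\le e^j$. The $j$th term of \eqref{eq:H} is then at most $\sup|F^{\widehat P}|$ times
\[
\big(e^2L\sqrt{j/d}\big)^j\le e^4L^2\,\frac jd\,2^{-(j-2)} .
\]
Summing gives $|H_d-F(\widehat P)|\le(C/d)\sup|F^{\widehat P}|\le C/d$. On finitely supported measures, $F$ is bounded by $1$ and, by relevance, is $C$-Lipschitz. This proves (ii).

Formula \eqref{eq:H} is linear in $F$. The same argument and Lemma \ref{lem:inv} therefore give, for two relevant rules,
\begin{equation}\label{eq:Hlip}
|H_d(s_1,\ldots,s_d)-H_d'(s_1,\ldots,s_d)|\le C\Delta_{\{s_1,\ldots,s_d\}} .
\end{equation}

To check measurability, enumerate the rational probability vectors $v$. Select the first for which $G(\sum_iv_i\delta_{s_i})$ is within $1/M$ of $\sum_ip_i\delta_{s_i}$. By relevance, $\Theta(\sum_iv_i\delta_{s_i})\to F(\sum_ip_i\delta_{s_i})$ as $M\to\infty$. So this value of $F$ is measurable in $(s,p)$, and the derivatives in \eqref{eq:H} are limits of its difference quotients.

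\subsection{Bias for finitely supported distributions}

If $c_0d<1$, then (i) holds by enlarging $C$. We may therefore assume $1\le q\le x^2d$.

Let $S_1,\ldots,S_d$ be i.i.d.\ from $P\in\cP(X)$. Now put $z_i=\delta_{S_i}-P$ and $\bar z=\widehat P-P$, and define
\[
T(t)=\sum_{j=0}^{q-1}\frac1{j!}\avg_{i_1,\ldots,i_j\text{ distinct}}D^jF(P+t\bar z)[z_{i_1}-t\bar z,\ldots,z_{i_j}-t\bar z].
\]
Then $T(1)=H_d$. The $z_i$ are independent and centered, so $\E T(0)=F(P)$. The derivative telescopes:
\[
T'(t)=\frac1{(q-1)!}\avg_{i_1,\ldots,i_{q-1}\text{ distinct}}D^qF(P+t\bar z)[\bar z,z_{i_1}-t\bar z,\ldots,z_{i_{q-1}}-t\bar z].
\]
Expand by multilinearity, and write each $\bar z$ in the brackets as an average of the $z_i$. This expresses $(q-1)!\,T'(t)$ as a sum of $2^{q-1}$ terms with coefficients in $[-1,1]$. Each term averages $D^qF(P+t\bar z)[z_{i_1},\ldots,z_{i_q}]$ over random indices that are independent of the data. Some initial indices are drawn without replacement from $\{1,\ldots,d\}$, and the rest are drawn uniformly and independently.

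Fix the indices. Let $U$ be the set of values that occur exactly once among them, and let $u=|U|$. For $\sigma\in[0,1]^d$, define
\[
\varphi(\sigma)=\E\,D^qF\Big(P+\frac td\sum_{i=1}^d\sigma_iz_i\Big)[z_{i_1},\ldots,z_{i_q}].
\]
The base point is always a probability measure. If $\sigma_i=0$ for some $i\in U$, then $z_i$ enters linearly and nowhere else, so $\varphi(\sigma)=0$. Therefore $\varphi(1,\ldots,1)$ equals the integral over $[0,1]^U$ of the mixed derivative of $\varphi$ in the coordinates in $U$, with the other coordinates fixed at $1$. By \eqref{eq:cauchy} and $2Lq/d\le x$,
\[
|\varphi(1,\ldots,1)|\le Cd^{-u}\{L(q+u)\}^{q+u}\le C(2Lq)^qx^u .
\]

Next average over the indices. Let $R$ count the draws that repeat an earlier draw, so that $u\ge q-2R$. Given the past, each draw is a repeat with probability at most $q/d\le x^2$. Thus
\[
\E x^u\le x^q\,\E x^{-2R}\le(2x)^q .
\]
Since $q^q/(q-1)!\le qe^q$ and $8eLx<1/4$, we obtain
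\[
|\E T'(t)|\le C\frac{2^q(2Lq)^q(2x)^q}{(q-1)!}\le Cq(8eLx)^q\le C2^{-q}.
\]
Integrating over $t$ proves (i) for finitely supported $P$, with $c_1=c_0\log2$.

\subsection{General distributions}

Let $\mathcal C$ be the uniform closure of the functionals $\nu\mapsto\nu^{\otimes j}f$ on $\cP$, where $j\ge1$ and $f$ is bounded and measurable. This is a linear space. By \eqref{eq:series}, it contains $\Theta$ and $\nu\mapsto G(\nu)^{\otimes d}H$ for every bounded measurable $H$.

Let $\nu_M$ be the average of $M$ i.i.d.\ finitely supported random probability measures with mean $\nu$, such as point masses. Then
\begin{equation}\label{eq:approx}
\E\,\Phi(\nu_M)\to\Phi(\nu)\quad\text{for every }\Phi\in\mathcal C .
\end{equation}
Indeed, in the expansion of $\nu_M^{\otimes j}$, the terms with distinct indices have mean $\nu^{\otimes j}$, and the others have total weight at most $j^2/M$. So a uniform bound on $\Phi\in\mathcal C$ over finitely supported measures holds on all of $\cP$.

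Apply this to $P^{\otimes d}H_d-P^{\otimes d'}H_{d'}$. The functionals $P^{\otimes d}H_d$ converge uniformly on $\cP$ to an extension of $F$ that takes values in $[-1,1]$ and satisfies (i). Applying it to $G(\nu)^{\otimes d}H_d-\Theta(\nu)$ and letting $d\to\infty$ gives $F\circ G=\Theta$.

\subsection{The converse}

If $H$ changes by at most $\Lambda/d$ in each argument, coupling the coordinates gives
\begin{equation}\label{eq:couple}
|P^{\otimes d}H-(P')^{\otimes d}H|\le\tfrac\Lambda2\|P-P'\|.
\end{equation}
Letting $d\to\infty$ yields $|\nu f-\nu'f|\le\frac\Lambda2\|G(\nu)-G(\nu')\|$. Take the supremum over $f$. \qed

\section{Proofs for batch npJIVE}

We use two published inequalities, together with symmetrization and Dudley's entropy integral.
\begin{itemize}
\item (\cite{abch}; \cite[Theorem 12.8]{ab}.) For $0<\varepsilon\le1$, a class of $[-B,B]$-valued functions on $M$ points is covered by $\exp\{C_B(1+\mathrm{fat}_{\varepsilon/4})\log^2(2M/\varepsilon)\}$ sup-norm balls of radius $\varepsilon$. Here $\mathrm{fat}$ is the fat-shattering dimension.
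\item (\cite{maurer}.) If the $\varphi_a$ are $\Lambda$-Lipschitz in Euclidean norm, then $\E\sup_f\sum_a\epsilon_a\varphi_a(f(x_a))\le\sqrt2\Lambda\,\E\sup_f\sum_{a,i}\epsilon_{ai}f_i(x_a)$ for any vector-valued class.
\end{itemize}

\subsection{Complexity of the batch indices}

\begin{lemma}\label{lem:rad}
$\rad_K(\{H_m:m\in\cM\})\le Cd\,\Rad_K\log^2K$.
\end{lemma}

\begin{proof}
By boundedness we may assume $\Rad_K<1/32$. View a rule as a real function whose argument specifies three things: a finitely supported complex $\nu$ with $\|\nu\|\le1+\kappa$, a point $s$, and one of the four real and imaginary parts of $b(\nu,s)$ and $\Theta(\nu)$. Let $\mathcal F$ be the resulting class, which is bounded by $C$.

By \eqref{eq:series}, each value has the form $\sum_j(\xi_jg_j+\xi_j'y_j)$. Here $\xi_j,\xi_j'$ are real signed measures of norm at most $(1+\kappa)^j$ that do not depend on the rule. Each integral is the expectation of a point evaluation times a multiplier bounded by $(1+\kappa)^j$. Jensen's inequality and the contraction principle give $\rad_K(\mathcal F)\le2\Rad_K$.

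We pass to the fat-shattering dimension as in \cite{sst}. Suppose $t\le K$ points are shattered with margin $\varepsilon$. Form a list of length $K$ that repeats each of them at least $\lfloor K/t\rfloor$ times. Khintchine's inequality gives
\[
2\Rad_K\ge\frac{\varepsilon t}K\sqrt{\lfloor K/t\rfloor/2}\ge\frac\varepsilon2\sqrt{t/K}.
\]
For $\varepsilon>4\Rad_K$ this rules out $t=K$, and so $\mathrm{fat}_\varepsilon(\mathcal F)\le16K\Rad_K^2/\varepsilon^2$.

Fix $K$ batches with supports $X_1,\ldots,X_K$. Each $\cV_{X_a}$ lies in a ball of radius $2$ in a real normed space of dimension at most $2d$. It therefore has a $K^{-1/2}$-net of size at most $(25K)^d$. Restrict $\mathcal F$ to these net points and to $s\in X_a$. This leaves at most $4Kd(25K)^d$ arguments. For $16\Rad_K<\varepsilon\le1$, the restricted class has an $\varepsilon$-cover whose logarithmic size is at most
\[
CK\Rad_K^2\,\varepsilon^{-2}d^2\log^2K .
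\]

The maps $b$ and $\Theta$ are Lipschitz in $\nu$, and $\varepsilon\ge K^{-1/2}$. Two rules in the same ball of the cover thus have $\Delta_{X_a}\le C\varepsilon$ for all $a$. By \eqref{eq:Hlip}, their indices differ by at most $C\varepsilon$ on every batch. Dudley's integral, truncated at $C\Rad_K$, bounds the Rademacher average by
\[
C\Rad_K+Cd\,\Rad_K\log K\,\log(1/\Rad_K).
\]
The claim follows since $\Rad_K\ge K^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

The two batches of an arm are independent given its law. Hence
\[
\E\widehat R(m)=\frac1K\sum_a\E\big(\theta_a-P_a^{\otimes d}H_m\big)^2,
\]
which is within $Ce^{-c_1d}$ of $\cL(m)$ by Theorem \ref{thm:index}. Each summand of $\widehat R$ is a bounded, $C$-Lipschitz function of $(H_m(\mathbf S_{a0}),H_m(\mathbf S_{a1}))$. Symmetrization over the independent arms, vector contraction and Lemma \ref{lem:rad} give
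\begin{equation}\label{eq:unif}
\E\sup_{m\in\cM}|\widehat R(m)-\cL(m)|\le C\rho_K .
\end{equation}
The first claim follows from the approximate optimality of $\widehat m$.

For the second claim, condition on the historical data and on the law of the novel arm. By Theorem \ref{thm:index}(i), the mean of $\widehat\theta(\widehat m)$ is within $Ce^{-c_1d}$ of $F_{\widehat m}(P_\new)$. Each of the $K'd\ge n'/2$ units used changes it by at most $C/(K'd)$. Its variance is therefore at most $C/n'$ by the Efron--Stein inequality. Finally, for i.i.d.\ treatments, $\E(F_{\widehat m}(P_\new)-\theta_\new)^2=\E\cL(\widehat m)$. \qed

\subsection{Proof of Corollary \ref{cor:het}}

(a) It suffices to consider a single pair $(k,h)$, since mixing does not increase $\Rad_K$. Its coefficients are
\[
g_j=k(s)\prod_{i=2}^j(1-k(z_i)),\qquad y_j=h(s)g_j.
\]
These depend on at most $j+1$ evaluations of members of $\cH$. Their values and partial derivatives are bounded by $C(1-\kappa)^j$. Vector contraction gives
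\[
\rad_K(\cH_j)\le Cj^2(1-\kappa)^j(\rad_K(\cH)+K^{-1/2}),
\]
and the series defining $\Rad_K$ converges.

(b) The coefficients depend only on $s$ and on the histogram of $z_2,\ldots,z_j$. This pair takes at most $M_j=|\cS|j^{|\cS|}$ values. By Cauchy--Schwarz, $\rad_K(\cH_j)\le Cj(1-\kappa)^j\sqrt{M_j/K}$, and the series again converges. \qed

\section{Proof of Theorem \ref{thm:ci}}

\paragraph{Coverage.}
The statistic $\widehat R(m^\star)$ averages $K$ independent bounded terms and has mean at most $Ce^{-2c_1d}$. For large $C_0$, Hoeffding's inequality gives $m^\star\in\widehat\cM$ with probability at least $1-\alpha/2$. Theorem \ref{thm:index} and McDiarmid's inequality give
\[
|\widehat\theta(m^\star)-\theta_\new|\le C_0\big(\sqrt{\ell/n'}+e^{-c_1d}\big)
\]
with probability at least $1-\alpha/2$. On both events, $\theta_\new\in\mathrm{CI}$.

\paragraph{Length.}
Let $\Phi_m=F_m\circ G^\star-\Theta^\star$. It belongs to $\mathcal C$, and it is $C$-Lipschitz on $\cP$ by \eqref{eq:series} and \eqref{eq:couple}. Since $\cL(m)=K^{-1}\sum_a\E\,\Phi_m(\nu_a)^2$,
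\begin{equation}\label{eq:small}
\sup_{0\le t\le t_0}|\Phi_m(\nu^{(t)})|\le C\varepsilon+\sqrt{\cL(m)/\pi(\varepsilon)} .
\end{equation}

We claim that $t\mapsto\Phi_m(\nu^{(t)})$ has a holomorphic extension, bounded by $C$, to a complex $c$-neighborhood $\Omega$ of $[0,1]$. Suppose first that both endpoint laws are finitely supported. Lemma \ref{lem:inv} and the Lipschitz bound for $G^\star$ on $\cV_X$ give such an extension on a disc of radius $c$ around each $t\in[0,1]$. These extensions agree on overlaps by the identity theorem. In general, replace the endpoint laws by empirical measures and take expectations. By \eqref{eq:approx}, the resulting functions converge to $\Phi_m(\nu^{(t)})$ on $[0,1]$. Montel's theorem gives the claim.

The two-constants theorem \cite[Section 4.3]{ransford} states that a function $f$, holomorphic and bounded by $C$ on $\Omega$, satisfies
\[
|f(1)|\le C^{1-\omega}\sup_{[0,t_0]}|f|^\omega .
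\]
Here $\omega>0$ is the harmonic measure of $[0,t_0]$ at the point $1$ in $\Omega\setminus[0,t_0]$. Combining this with \eqref{eq:small},
\[
|F_m(P_\new)-\theta_\new|\le C\Big(\varepsilon+\sqrt{\cL(m)/\pi(\varepsilon)}\Big)^\omega .
\]

By \eqref{eq:unif}, $\E\sup_{m\in\widehat\cM}\cL(m)\le C'\rho_K$, where an empty supremum is zero. Theorem \ref{thm:index}(i), symmetrization and Lemma \ref{lem:rad}, applied to the $K'$ novel batches, give
\[
\E\sup_{m\in\cM}|\widehat\theta(m)-F_m(P_\new)|\le C\rho_{K'}.
\]
The margin added in the definition of $\mathrm{CI}$ is at most $C'\rho_{K'}$. The triangle inequality and Jensen's inequality complete the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}

\subsection{Two indistinguishable populations}

We use moment matching, as in \cite{lns}. Let $\cS=\{0,1\}$. Let $\tau$ be part of the type, with $\Pr(\tau=j)=\kappa(1-\kappa)^{j-1}$, and let $S=\max_{i\le\tau}Z_i$. By Lemma \ref{lem:rum}, this selection is relevant.

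Fix $\sigma\in\{-1,1\}$ and numbers $\beta_j\in[-1,1]$. Using an independent uniform variable in the type, let $Y\in\{-1,1\}$ have conditional mean $\sigma\beta_\tau$ if $S=0$ and $0$ if $S=1$. With $x=\nu(\{0\})$,
\[
p(x):=\Pr(S=0)=\frac{\kappa x}{1-(1-\kappa)x},\qquad \Theta=\sigma\sum_{j\ge1}\kappa(1-\kappa)^{j-1}\beta_jx^j .
\]

Let $D=2n+3$. The Chebyshev polynomial $T_D$ has no constant term. By its recurrence, its coefficients are at most $3^D$ in absolute value. We can therefore choose the $\beta_j$ so that $\Theta=\sigma e_nT_D(x)$.

For $l=0,\ldots,n+1$, let $x_l=\cos(\pi l/D)\in(0,1]$ and $p_l=p(x_l)$. The $p_l$ are strictly decreasing, and treatment $x_l$ has $\Theta=\sigma e_n(-1)^l$. Draw this treatment with probability $w_l\propto\prod_{i\ne l}|p_l-p_i|^{-1}$. The formula for divided differences gives
\begin{equation}\label{eq:dd}
\sum_{l=0}^{n+1}(-1)^lw_lf(p_l)=0\quad\text{for every polynomial $f$ of degree at most $n$}.
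\end{equation}

For one unit, $\Pr(S=1,Y=y)=(1-p)/2$ and $\Pr(S=0,Y=y)=(p+y\Theta)/2$. Since $\Theta^2=e_n^2$, any data pattern in an arm has probability
\[
f_0(p_l)+\sigma(-1)^lf_1(p_l),
\]
where $f_0$ and $f_1$ are polynomials of degree at most $n$ that depend on neither $\sigma$ nor $l$. By \eqref{eq:dd}, the law of an arm does not depend on $\sigma$. Neither does the joint law of the novel treatment and its surrogates. Averaging the risks under the two signs shows that one of them is at least $e_n^2$.

For any function $H$ of $n$ surrogates, $P^{\otimes n}H$ is a polynomial in $p$ of degree at most $n$. By \eqref{eq:dd}, its biases at the $x_l$, summed with weights $(-1)^lw_l$, equal $-\sigma e_n$. One of them is thus at least $e_n$ in absolute value. This proves (i) and the first bound in (ii).

\subsection{The weak-instrument term}

This term is the familiar weak-identification boundary \cite{ms}. We include a proof for completeness.

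Code $S$ and $Y$ as $\pm1$, and put $\delta^2=1/(4n\sqrt K)$. Give each arm an independent uniform sign $B_a$. Within arm $a$, let $S$ and $Y$ be independent, with means $\delta B_a$ and $\sigma\delta B_a$. Assumption \ref{as:main} holds by Example 1 with $h^\star(s)=\sigma s$.

Relative to the uniform law, the likelihood ratio of the historical data has second moment
\[
\big\{\E(1+\delta^2BB')^{2n}\big\}^K\le\cosh(2n\delta^2)^K\le e^{1/8},
\]
where $B,B'$ are independent uniform signs. The two data laws therefore differ by at most $\sqrt{e^{1/8}-1}<1/2$ on any event. The novel surrogates carry no information on $\sigma$, and the targets $\pm\delta B_\new$ are $2\delta$ apart. So one of the two risks is at least $\delta^2/2=1/(8n\sqrt K)$. \qed

\end{document}
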